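\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}^\star}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\avg}{\operatorname{avg}_H}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\middle\|\,#2\right)}
\newcommand{\mean}[1]{\langle #1\rangle}

\begin{document}

\title{Distributed Alignment Processes with Anonymous Random Samples:\\ Weighted Averaging is Asymptotically Optimal}
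\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well $n$ drifting agents on the real line can stay aligned when, in each round, each agent sees the noisy relative positions of $k$ randomly sampled agents, without being told who they are. Initial positions, noise and drift are Gaussian, with fixed positive variances. The problem is nevertheless not linear-Gaussian, because the sampling error depends on the shape of the population, which the algorithm controls. We prove that for every $k\geq1$, a distributed weighted-average algorithm is optimal up to an additive $o(1)$, as $n\to\infty$, among all algorithms, including centralized ones that see every measurement. This holds for the time average, over any horizon, of the variance, of the mean absolute deviation, and even of the diameter of the group, which grows like $\sqrt{\log n}$. For the mean squared disagreement between neighbors, the same holds when samples are drawn from any sequence of $\Delta$-regular directed networks, with $\Delta\to\infty$ and $k\le\sqrt\Delta$. These results answer a question of Korman and Vacus. Both anonymity and time averaging are needed. Communication reduces the variance by a constant factor if identities are visible. Without identities it can do so at a chosen round, but only by first scattering the group over a width of order $n$, up to logarithmic factors.
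\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Birds in a flock keep a common heading, ants carrying a load pull in a common direction, and sensors keep a common time. In each case an individual value drifts, and is corrected using noisy comparisons with other individuals. Most models assume that the correction is a weighted average \cite{vicsek,xbk}. Is averaging merely convenient, or is it the best that the group can do?

Korman and Vacus \cite{kv} answered this question for agents that sense the average of the whole group. They showed that a weighted average is optimal even against a master who collects all measurements and dictates all moves. Their proof uses the Kalman filter, and so requires Gaussian measurement errors of fixed variance. They left open the setting in which an agent only sees a few random others, and suggested that logarithmically many samples might be enough for an extension. They also proposed the diameter of the group as a further measure of cost.

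Random sampling changes the nature of the problem. The error in a sample includes the deviation of the sampled agent, so its distribution is the shape of the population, and this shape is chosen by the algorithm. Averaging produces a nearly Gaussian population, and Gaussian errors are the least informative ones of a given variance. An algorithm might therefore profit from keeping the population skewed or clustered, from discarding outliers, or from using positions as signals. Effects of this kind are known to defeat linear rules in decentralized control \cite{wit}. Even the centralized problem has no evident solution, since the master's posterior is a mixture of exponentially many Gaussians. We address three questions.
\begin{itemize}
\item What is the smallest cost that any algorithm can maintain with $k$ samples per round?
\item Does a weighted average achieve it, even when $k=1$?
\item Under which conditions does communication help?
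\end{itemize}

\subsection{The sampled alignment problem}

Let $I=\{1,\dots,n\}$ be the set of agents, and let $\theta_i^{(t)}\in\R$ be the position of Agent $i$ at round $t\geq 0$. Initial positions are independent with law $\N(0,\sigma_0^2)$.

At round $t$, Agent $i$ has a \emph{neighborhood} $B_i^{(t)}\subseteq I$. The networks are \emph{$\Delta$-regular}: in every round, each neighborhood has $\Delta$ elements and each agent belongs to $\Delta$ neighborhoods. The sequence of networks is fixed in advance and otherwise arbitrary. The main example is the \emph{well-mixed} population, where $B_i^{(t)}=I$ and $\Delta=n$.

In each round, $k$ \emph{labels} $J_{i,1}^{(t)},\dots,J_{i,k}^{(t)}$ are drawn uniformly from $B_i^{(t)}$, with replacement. Agent $i$ receives
\begin{equation}\label{eq:meas}
Y_{i,l}^{(t)}=\theta^{(t)}_{J_{i,l}^{(t)}}-\theta_i^{(t)}+N_{m,i,l}^{(t)},\qquad l=1,\dots,k,
\end{equation}
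where $N_{m,i,l}^{(t)}\sim\N(0,\sigma_m^2)$. The samples are \emph{anonymous}, meaning that nobody observes the labels. The agent then makes a move $u_i^{(t)}$ and drifts:
\[
\theta_i^{(t+1)}=\theta_i^{(t)}+u_i^{(t)}+N_{d,i}^{(t)},\qquad N_{d,i}^{(t)}\sim\N(0,\sigma_d^2).
\]
Initial positions, labels, noises and drifts are mutually independent, and $\sigma_0,\sigma_m,\sigma_d>0$.

In a \emph{distributed} algorithm, the move of an agent depends only on its own measurements. In a \emph{centralized} algorithm, a master who knows the networks chooses the moves as arbitrary measurable functions of a random seed and of all past and present measurements. The master knows which agent made each measurement.

\begin{definition}[Costs]
The \emph{disagreement} at round $t$ is
\[
\cV_t=\frac1{2n\Delta}\sum_{i\in I}\sum_{j\in B_i^{(t)}}\E\big(\theta_j^{(t)}-\theta_i^{(t)}\big)^2 .
\]
Write $\mean\theta=\frac1n\sum_i\theta_i$. In a well-mixed population, $\cV_t$ equals the variance $\frac1n\sum_i\E(\theta_i^{(t)}-\mean{\theta^{(t)}})^2$. In that case we also consider the \emph{deviation}, which is the cost of \cite{kv} averaged over agents (up to a factor $\frac{n-1}n$), and the \emph{diameter}:
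\[
\cC_t=\frac1n\sum_{i\in I}\E\big|\theta_i^{(t)}-\mean{\theta^{(t)}}\big|,\qquad
\cD_t=\E\max_{i,j\in I}\big|\theta_i^{(t)}-\theta_j^{(t)}\big| .
\]
\end{definition}

\noindent{\bf Conventions.}
We write $s=\sigma_m^2$, $d=\sigma_d^2$, and $\avg x_t=\frac1H\sum_{t=0}^{H-1}x_t$. The letters $c$ and $C$ denote positive constants that depend only on $\sigma_0,\sigma_m,\sigma_d$, and may change from line to line. Throughout, $\Delta$ is assumed to exceed such a constant. The Euclidean norm is denoted by $|\cdot|$.

\subsection{Our results}

\noindent{\bf The weighted-average algorithm.}
For $v>0$, let
\begin{equation}\label{eq:f}
f(v)=\Big(\frac1v+\frac k{v+s}\Big)^{-1},\qquad F(v)=f(v)+d,\qquad \rho(v)=\frac{kv}{(k+1)v+s}.
\end{equation}
If all positions were independent with variance $v$, then $\rho(v)$ would be the best weight for an agent to give to the mean of its samples. Its variance would be $f(v)$ after the move, and $F(v)$ after the drift.

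\begin{definition}[Algorithm $\W$]
Let $\alpha_0=\sigma_0^2$, $\alpha_{t+1}=F(\alpha_t)$ and $\rho_t=\rho(\alpha_t)$. In Algorithm $\W$, Agent $i$ moves by
\[
u_i^{(t)}=\frac{\rho_t}{k}\sum_{l=1}^kY_{i,l}^{(t)} .
\]
\end{definition}

By Claim~\ref{cl:basic} below, $\alpha_t$ converges geometrically to the fixed point of $F$,
\[
\alpha_\infty=\frac{(k+1)\sigma_d^2+\sigma_d\sqrt{(k+1)^2\sigma_d^2+4k\sigma_m^2}}{2k},
\]
and $\rho_t$ converges to $\sigma_d^2/\alpha_\infty$. The next two theorems are proved in Section~\ref{sec:warm}.

\begin{theorem}\label{thm:mixed}
In a well-mixed population, for every $k\ge1$ and every round $t$, Algorithm $\W$ satisfies
\[
\alpha_t-\frac Cn\le\cV_t\le\alpha_t,\qquad \cC_t\le\sqrt{2\alpha_t/\pi},\qquad \cD_t\le\sqrt{8\alpha_t\log n}+\frac C{\sqrt{\log n}} .
\]
\end{theorem}

\begin{theorem}\label{thm:net}
On every sequence of $\Delta$-regular networks, for $k\le\sqrt\Delta$ and every $H\ge1$, Algorithm $\W$ satisfies
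$\avg\cV_t\le\avg\alpha_t+C(k+\log\Delta)/\Delta$.
\end{theorem}

\noindent{\bf The impact of communication.}
Our main result, proved in Section~\ref{sec:opt}, is that no algorithm does substantially better.

\begin{theorem}\label{thm:main}
Let $k\geq1$ and $H\ge1$. On every sequence of $\Delta$-regular networks, every centralized algorithm satisfies
\[
\avg\cV_t\ \ge\ \avg\alpha_t-C\,\frac{\log^{3/2}\Delta}{\Delta^{1/3}} .
\]
In a well-mixed population, it also satisfies
\[
\avg\cC_t\ \ge\ \avg\sqrt{2\alpha_t/\pi}-C\,\frac{\log^{3/2}n}{n^{1/4}},\qquad
\avg\cD_t\ \ge\ \avg\sqrt{8\alpha_t\log n}-C\,\frac{\log\log n}{\sqrt{\log n}} .
\]
\end{theorem}

For example, with one sample per round, the smallest long-run variance of a large well-mixed population is $\sigma_d^2+\sigma_d\sqrt{\sigma_d^2+\sigma_m^2}+o(1)$, with or without communication. The lower bound allows the algorithm to see each sample separately, as the median rule does, whereas $\W$ uses only their mean. Hence the conclusion also covers agents that sense only the mean of their samples.

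\medskip\noindent{\bf Single rounds.}
Theorem~\ref{thm:main} follows from a bound that holds at every round. Its error term measures how many distinguishable locations the agents have recently occupied.

\begin{definition}[Occupancy]
Divide the line into the \emph{cells} $[\sigma_m(z-\frac12),\sigma_m(z+\frac12))$, $z\in\mathbb Z$. The \emph{occupancy} $K_t$ is the expected number of cells that contain an agent of $B_i^{(t)}$ at round $t$, averaged over $i\in I$.
\end{definition}

\begin{theorem}\label{thm:round}
There is an integer $T\le C\log\Delta$ such that the following holds for every $k\geq 1$, every sequence of $\Delta$-regular networks, every centralized algorithm and every round $t$. Let
\[
\varepsilon_t=\frac{\log^2\Delta}{\Delta}\Big(1+\sum_{\tau=\max(0,t-T)}^{t-1}K_\tau\Big).
\]
Then $\cV_t\ge\alpha_t-C\sqrt{\varepsilon_t}$. In particular, if $W\ge1$ and $\cV_\tau\le W^2$ for all rounds $\tau$ in this sum, then
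\begin{equation}\label{eq:width}
\cV_t\ge\alpha_t-C\,(W/\Delta)^{1/3}\log^{3/2}\Delta .
\end{equation}
In a well-mixed population, we also have
\[
\cC_t\ge\sqrt{2\alpha_t/\pi}-C\sqrt{\varepsilon_t},\qquad
\cD_t\ge\sqrt{8\alpha_t\log n}-C\,\frac{\log\log n}{\sqrt{\log n}}-C\,\frac{n\varepsilon_t}{\log^5n}.
\]
\end{theorem}

By Eq.~\eqref{eq:width}, a master who wants to gain a constant at even one round must first scatter a well-mixed population to a width $W$ of order at least $n/\log^{9/2}n$. The next theorem, proved in Section~\ref{sec:help}, shows that this threshold is tight up to logarithmic factors. It also shows that anonymity cannot be dropped.

\begin{theorem}\label{thm:help}
Fix $k\ge1$. There is $c_k>0$ such that the following holds in every sufficiently large well-mixed population.
\begin{enumerate}
\item[(a)] If the master is told the labels, then some centralized algorithm has $\cV_t\le\alpha_t-c_k$ for all $t\ge1$.
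\item[(b)] If samples are anonymous, then for each $t\ge2$ some centralized algorithm has $\cV_t\le\alpha_t-c_k$, and $\cV_\tau\le(n\log n)^2$ for all $\tau<t$.
\end{enumerate}
\end{theorem}

\noindent{\bf Intuition: fake labels.}
Suppose that the master's posterior for the positions is $\N(m,v\Id)$. The usual way to bound what it learns next is to reveal extra information that keeps the posterior Gaussian. The obvious choice is the labels. But this gives away too much, as Theorem~\ref{thm:help}(a) shows: a labeled sample informs the master about the observed agent as well as the observer.

Consider instead an ideal experiment in which sampling Agent $j$ returns a fresh draw from $\N(m_j,v)$ in place of $\theta_j$. There, a labeled sample says nothing about the observed agent, and revealing all labels leaves a posterior with covariance exactly $f(v)\Id$. When labels are hidden, the real and ideal experiments are close, because a large neighborhood looks much the same after its members are redrawn. We therefore run the real experiment and hand the master \emph{fake labels}, generated as they would be in the ideal one. These are wrong about who was seen, but they keep the posterior nearly Gaussian.

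The difficulty is that any departure from Gaussianity re-enters through the next samples, so errors might grow exponentially. We show that the measurements multiply the relative entropy by essentially at most $1+kv/(v+s)$. By Eq.~\eqref{eq:f}, this is exactly the factor by which they reduce the variance. As a result, the product of variance and relative entropy grows only additively. For a cohesive well-mixed population, the relative entropy of the \emph{entire} configuration stays polylogarithmic in $n$, which is small enough to control the extreme agents.

\subsection{Related works}

The closest work is \cite{kv}. There the master's posterior is Gaussian, with a covariance that does not depend on the algorithm, and optimality is exact at every round. (For the same reason, the diameter question in that model follows from Anderson's inequality \cite{anderson}.) Theorem~\ref{thm:help}(b) shows that optimality at every round fails in our model unless the spread of the group is restricted.

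Korman, Greenwald and Feinerman \cite{kgf} study noisy pairwise observations without drift. They use Fisher information to bound the performance of distributed algorithms when interacting agents have independent histories, and compare this bound with a confidence-weighted average. The addition of precisions in Eq.~\eqref{eq:f} already underlies their analysis. Such arguments follow the information that reaches one agent along chains of observations, and do not apply to a master who sees all measurements.

The performance of linear consensus rules under noise is studied in \cite{xbk,jo}, and under random pairwise meetings in \cite{mmp,gkss}. These works analyze or optimize given families of rules. In mean-field teams, decentralized policies are known to be optimal or nearly optimal in several settings \cite{am,sy}. The linear-quadratic results there concern agents coupled through the population mean, rather than through an observation error whose law they control. We know of no earlier determination of the optimal cost, over all algorithms, for alignment from anonymous random samples.

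Our proof borrows several tools. Tracking the relative entropy to an evolving product measure goes back to Yau \cite{yau}. Lemma~\ref{lem:nbhd} combines two-part codes \cite{bc} with the small metric entropy of Gaussian mixtures \cite{gv}, in the spirit of Zhang's treatment of non-identically distributed observations \cite{zhang}. Applying Shearer's inequality to the neighborhoods of a regular graph is an idea of Kahn \cite{kahn}. The new ingredients are the fake labels and the recursion of Lemma~\ref{lem:step}.

\section{Warm-up proofs}\label{sec:warm}

In this section we analyze Algorithm $\W$. Let
\[
v_-=\min(\sigma_0^2,d),\qquad v_+=\max\big(\sigma_0^2,\,d+\sqrt{d^2+ds}\big),\qquad \gamma=1-\frac{v_-}{2v_-+s}<1 .
\]
From now on, $T$ is the least integer with $\gamma^T\le1/\Delta$. Write $\kappa(v)=(1-\rho(v))^2+\rho(v)^2/k$ and $\kappa_t=\kappa(\alpha_t)$.

\begin{claim}\label{cl:basic}
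The map $F$ sends $[v_-,v_+]$ into itself. On this interval,
\[
F(v)=\kappa(v)v+\rho(v)^2s/k+d,\qquad 1-\gamma\le\rho(v)\le\tfrac k{k+1},\qquad F'(v)=\kappa(v)\le\gamma .
\]
\end{claim}
\begin{proof}
We have $f(v)=\min_\rho\{(1-\rho)^2v+\rho^2(v+s)/k\}$, with minimizer $\rho(v)$. This gives the formulas for $F$ and $F'$. The function $\rho(v)$ increases with $v$ and $k$, and is at most $k/(k+1)$. Hence $\kappa=1-2\rho+\rho^2(k+1)/k\le1-\rho\le\gamma$. Finally, $F\ge d$, and $F$ increases with $v$ and decreases with $k$. For $k=1$ we have $F(v_+)-v_+=d-v_+^2/(2v_++s)\le0$.
\end{proof}

Let $\Pi$ be the orthogonal projection $\Pi\theta=\theta-\mean\theta\mathbf 1$, and let $x^{(t)}=\Pi\theta^{(t)}$. The following lemma is proved in Appendix~\ref{app:var}.

\begin{lemma}\label{lem:var}
Run $\W$ in a well-mixed population. Conditionally on the labels of rounds before $t$, the vector $x^{(t)}$ is a centered Gaussian. Its covariance matrix $\Sigma^{(t)}$ satisfies $\sum_{i}\E(\Sigma^{(t)}_{ii}-\alpha_t)^2\le C$.
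\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
Given $\theta^{(t)}$, the new positions are independent, with means $\mean{\theta^{(t)}}+(1-\rho_t)x_i^{(t)}$ and common variance $\rho_t^2(|x^{(t)}|^2/n+s)/k+d$. Therefore
\[
\cV_{t+1}=(1-\rho_t)^2\cV_t+\big(1-\tfrac1n\big)\big(\rho_t^2(\cV_t+s)/k+d\big),\qquad \cV_0=\big(1-\tfrac1n\big)\alpha_0 .
\]
By Claim~\ref{cl:basic} and induction, $0\le\alpha_{t+1}-\cV_{t+1}\le\gamma(\alpha_t-\cV_t)+C/n$. This proves the bounds on $\cV_t$. Conditional Gaussianity and Jensen's inequality give $\cC_t\le\sqrt{2\cV_t/\pi}$.

For the diameter, let $\delta=1/\log n$ and $r=\sqrt{2(\alpha_t+\delta)\log n}$. Since $x^{(t)}$ has a symmetric law,
\[
\cD_t=2\,\E\max_ix_i^{(t)}\le2r+2\sum_i\E(x_i^{(t)}-r)_+ .
\]
If $\xi\sim\N(0,w)$ then $\E(\xi-r)_+\le(w/r)e^{-r^2/(2w)}$. We apply this with $w=\Sigma_{ii}^{(t)}$, in three ranges.
\begin{itemize}
\item If $w\le\alpha_t+\delta$, the term is at most $C/(rn)$.
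\item If $\alpha_t+\delta<w\le2\alpha_t$, it is at most $C/(r\sqrt n)$. By Lemma~\ref{lem:var}, the expected number of such agents is at most $C\log^2n$.
\item If $w>2\alpha_t$, it is at most $w/r\le2(w-\alpha_t)^2/(\alpha_tr)$. By Lemma~\ref{lem:var}, these terms have expected sum at most $C/r$.
\end{itemize}
Thus $\cD_t\le2r+C/r\le\sqrt{8\alpha_t\log n}+C/\sqrt{\log n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Let $M_t$ be the doubly stochastic matrix with entries $\mathbf 1\{j\in B_i^{(t)}\}/\Delta$, and let $A_t=(1-\rho_t)\Id+\rho_tM_t$. Define the nonnegative quadratic forms
\[
a_t(w)=|w|^2-|M_tw|^2,\qquad b_t(w)=|w-M_tw|^2 .
\]
The form $a_t$ is the sum of the variances within neighborhoods, and $\cV_t=\E[a_t(\theta^{(t)})+b_t(\theta^{(t)})]/(2n)$.

Write $\theta^{(0)}=\zeta^{(0)}$ and $\theta^{(t+1)}=A_t\theta^{(t)}+\zeta^{(t+1)}$. The variables $\zeta_j^{(\tau)}$ are centered and pairwise uncorrelated. Their mean variances $q_\tau=\E|\zeta^{(\tau)}|^2/n$ satisfy
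\begin{equation}\label{eq:q}
q_0=\alpha_0,\qquad q_{t+1}=\rho_t^2\big(\E a_t(\theta^{(t)})/n+s\big)/k+d .
\end{equation}

We first follow a single perturbation. For $t\geq\tau$, let $w=w^j_{\tau,t}=A_{t-1}\cdots A_\tau e_j$, where $e_j$ is the $j$th basis vector, and let $\lambda=\lambda_{\tau,t}=\prod_{u=\tau}^{t-1}(1-\rho_u)$. By induction on $t$, the vector $w-\lambda e_j$ is nonnegative, has sum $1-\lambda$, and has entries at most $(1-\lambda)/\Delta$. Hence $|w|^2\le\lambda^2+1/\Delta$. Also $|M_tw|^2\le1/\Delta$, since $M_tw$ is a probability vector with entries at most $1/\Delta$. It follows that
\[
h^j_{\tau,t}:=\big(\max\{a_t(w),b_t(w)\}-\lambda^2\big)_+\le2/\Delta .
\]
We use this bound for $t<\tau+T$. For later rounds we telescope the identity
\[
|w|^2-|A_tw|^2=\rho_ta_t(w)+\rho_t(1-\rho_t)b_t(w).
\]
By Claim~\ref{cl:basic}, it gives $\sum_{t\ge\tau+T}h^j_{\tau,t}\le Ck|w^j_{\tau,\tau+T}|^2\le Ck/\Delta$. Altogether,
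$\sum_{t\ge\tau}h^j_{\tau,t}\le\eta:=C(k+\log\Delta)/\Delta$.

Now let $z_t=\sum_{\tau\le t}\lambda_{\tau,t}^2q_\tau$ and $E_t=\frac1n\sum_{\tau\le t}\sum_j\E(\zeta_j^{(\tau)})^2\,h^j_{\tau,t}$. Since the perturbations are uncorrelated, both $\E a_t(\theta^{(t)})/n$ and $\cV_t$ are at most $z_t+E_t$. Moreover $z_{t+1}=(1-\rho_t)^2z_t+q_{t+1}$, so Eq.~\eqref{eq:q} gives
\[
z_{t+1}-\alpha_{t+1}\le\kappa_t(z_t-\alpha_t)+E_t,\qquad z_0=\alpha_0 .
\]
Put $Z=\avg(z_t-\alpha_t)_+$. Summing over rounds, and using $q_t\le z_t$, we obtain
\[
(1-\gamma)Z\le\avg E_t\le\eta\,\avg q_t\le\eta(Z+v_+).
\]
As $k\le\sqrt\Delta$ and $\Delta$ is large, $\eta\le(1-\gamma)/2$. So $Z$ and $\avg E_t$ are both at most $C\eta$.
\end{proof}

\section{Solving the sampled alignment problem}

We write $\varphi_v$ for the density of $\N(0,v)$, and $\mathrm{KL}$ for relative entropy. The standard inequalities that we use are collected in Claim~\ref{cl:tools} of Appendix~\ref{app:tools}.

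\subsection{Sampling from one neighborhood}

We first show that the agents in one cell, seen through noise, can be described with $O(\log^2\Delta)$ bits. Estimates of this type are known \cite{gv}.

\begin{claim}\label{cl:net}
There is a set $\cQ$ of at most $\exp(C\log^2\Delta)$ densities, each of the form $\nu'*\varphi_1$ with $\nu'$ a probability measure on $[-\frac12,\frac12]$, with the following property. For every probability measure $\nu$ on $[-\frac12,\frac12]$, some $q\in\cQ$ satisfies $\KL{\nu*\varphi_1}{q}\le C/\Delta^2$.
\end{claim}
\begin{proof}
Expanding $e^{xu}$ gives
\[
(\nu*\varphi_1)(x)=\varphi_1(x)\sum_{r\ge0}\mu_r(\nu)\frac{x^r}{r!},\qquad \mu_r(\nu)=\int u^re^{-u^2/2}\,\nu(du),\qquad|\mu_r(\nu)|\le2^{-r}.
\]
Classify the measures $\nu$ by the integers $\lfloor\Delta\mu_r(\nu)\rfloor$ for $r\le\log_2(2\Delta)$, and choose a representative $\nu'$ of each class. There are at most $(2\Delta+1)^{1+\log_2(2\Delta)}$ classes. Within a class, $|\mu_r(\nu)-\mu_r(\nu')|\le1/\Delta$ for every $r\geq 0$. So the two densities differ at $x$ by at most $\varphi_1(x)e^{|x|}/\Delta$. Also, $(\nu'*\varphi_1)(x)\ge\varphi_1(x)e^{-|x|/2-1/8}$. The claim follows from the inequality $\KL pq\le\int(p-q)^2/q$.
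\end{proof}

The next lemma compares a real sample from a neighborhood with an ideal one. The positions may be arbitrarily dependent. It is essential that the first term on the right has coefficient $1$.

\begin{lemma}\label{lem:nbhd}
Let $B$ be a set of $\Delta$ agents, let $m\in\R^B$ and $v>0$, and let $\theta$ be a random vector in $\R^B$ whose coordinates occupy $K(\theta)$ cells. Let $X=\theta+Z$, where $Z\sim\N(0,s\Id)$ is independent of $\theta$. Define
\[
p(x)=\frac1\Delta\sum_{j\in B}\varphi_s(x-\theta_j),\qquad g(x)=\frac1\Delta\sum_{j\in B}\varphi_{v+s}(x-m_j).
\]
Then
\[
\Delta\,\E\,\KL pg\le\KL{\law(X)}{\N(m,(v+s)\Id)}+C\log^2\Delta\;\E K(\theta)+\frac C\Delta\,\E|\theta-m|^2 .
\]
\end{lemma}
\begin{proof}
Rescale so that $s=1$, and assume that the right-hand side is finite. Let $[x]$ be the integer at the center of the cell of $x$.

\emph{A countable family of densities.}
A \emph{description} $\omega$ is a nonempty finite list of quadruples $(j,z,r,q)\in B\times\mathbb Z\times\{1,\dots,\Delta\}\times\cQ$ whose entries $r$ sum to $\Delta$. It defines a density and a length,
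\[
q_\omega(x)=\sum_{(j,z,r,q)\in\omega}\frac r\Delta\,q\big(x-[m_j]-z\big),\qquad
\ell(\omega)=\sum_{(j,z,r,q)\in\omega}\Big(\log(6\Delta^3|\cQ|)+\frac{|z|}\Delta\Big).
\]
Since $\sum_{z\in\mathbb Z}e^{-|z|/\Delta}\le3\Delta$, the lists with $L$ quadruples contribute at most $2^{-L}$ to $\sum_\omega e^{-\ell(\omega)}$. Hence this sum is at most $1$.

Given $\theta$, form a description $\omega(\theta)$ with one quadruple for each occupied cell. Let $j$ be the first agent in the cell, let $z=[\theta_j]-[m_j]$, and let $r$ be the number of agents in the cell. Let $q$ be the density that Claim~\ref{cl:net} assigns to the empirical measure of their offsets from the center of the cell. Joint convexity of relative entropy, and the bound $|z|\le|\theta_j-m_j|+1$, give
\begin{equation}\label{eq:code}
\KL p{q_{\omega(\theta)}}\le C/\Delta^2,\qquad \ell(\omega(\theta))\le CK(\theta)\log^2\Delta+|\theta-m|^2/\Delta .
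\end{equation}

\emph{A test function.}
For $x\in\R^B$, let
\[
S(x)=\sum_\omega e^{-\ell(\omega)}\prod_{j\in B}\frac{q_\omega(x_j)}{g(x_j)} .
\]
For each $\omega$, the inequality of arithmetic and geometric means gives
\[
\prod_{j\in B}\int\frac{q_\omega(x)}{g(x)}\varphi_{v+1}(x-m_j)\,dx\le\Big(\int\frac{q_\omega(x)}{g(x)}\,g(x)\,dx\Big)^\Delta=1 .
\]
So $S$ has mean at most $1$ under $\N(m,(v+1)\Id)$. By Claim~\ref{cl:tools}(iv),
\begin{equation}\label{eq:dv}
\E\log S(X)\le\KL{\law(X)}{\N(m,(v+1)\Id)} .
\end{equation}

Given $\theta$, the average of the densities of the $X_j$ is $p$. Hence, with $\omega=\omega(\theta)$,
\begin{align*}
\Delta\,\KL pg&=\Delta\,\KL p{q_\omega}+\E\Big[\sum_{j\in B}\log\frac{q_\omega(X_j)}{g(X_j)}\,\Big|\,\theta\Big]\\
&\le\Delta\,\KL p{q_\omega}+\ell(\omega)+\E[\log S(X)\mid\theta].
\end{align*}
Taking expectations and applying Eqs.~\eqref{eq:code} and~\eqref{eq:dv} completes the proof.
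\end{proof}

\subsection{Revealing fake labels}

Fix a centralized algorithm. We may enlarge the probability space by independent auxiliary randomness, which does not affect the execution.

\begin{definition}
A \emph{Gaussian approximation} at round $t$ is a triple $(\cG,m,v)$ with the following properties. The $\sigma$-field $\cG$ is generated by finitely many real random variables, including the master's seed and all measurements of rounds before $t$. The pair $(\cG,\theta^{(t)})$ is independent of the labels, noises and drifts of rounds $t,t+1,\dots$. The vector $m\in\R^n$ is $\cG$-measurable, and $v\in[v_-,v_+]$ is deterministic. The \emph{error} of the approximation is
\[
R=\E\,\KL{\law(\theta^{(t)}\mid\cG)}{\N(m,v\Id)} .
\]
\end{definition}

\begin{lemma}\label{lem:step}
If $(\cG,m,v)$ is a Gaussian approximation at round $t$ with error $R$, then there is a Gaussian approximation $(\cG',m',F(v))$ at round $t+1$ whose error $R'$ satisfies
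\[
F(v)\,R'\le\Big(1+\frac C\Delta\Big)vR+C\,\frac n\Delta\,K_t\log^2\Delta .
\]
\end{lemma}
\begin{proof}
We omit the round index and fix a value of $\cG$. All laws below, as well as $R$, $R'$ and $K$, are conditional on this value. The lemma then follows by taking expectations. Let $p_i$ and $g_i$ be the densities of Lemma~\ref{lem:nbhd} for the neighborhood $B_i$.

\emph{Step 1: the ideal experiment.}
Define a law $\mathsf Q$ on triples $(\theta,Y,\hat J)$ as follows. Draw $\theta\sim\N(m,v\Id)$. Independently, draw each $\hat J_{i,l}$ uniformly from $B_i$, and each $\xi_{i,l}$ from $\N(0,v+s)$. Set
\[
Y_{i,l}=m_{\hat J_{i,l}}-\theta_i+\xi_{i,l}.
\]
Under $\mathsf Q$, given $\theta$, the $Y_{i,l}$ are independent with densities $g_i(\,\cdot+\theta_i)$. Given $(\theta,Y)$, the $\hat J_{i,l}$ are independent, and
\begin{equation}\label{eq:fake}
\Pr\big(\hat J_{i,l}=j\mid\theta,Y\big)=\frac{\varphi_{v+s}(Y_{i,l}+\theta_i-m_j)}{\Delta\,g_i(Y_{i,l}+\theta_i)},\qquad j\in B_i .
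\end{equation}
The numbers $m_{\hat J_{i,l}}-Y_{i,l}$ are $k$ observations of $\theta_i$ with independent Gaussian errors. So the law of $\theta$ given $(Y,\hat J)$ is $\N(m^+,f(v)\Id)$, where
\[
m_i^+=f(v)\Big(\frac{m_i}v+\frac1{v+s}\sum_{l=1}^k\big(m_{\hat J_{i,l}}-Y_{i,l}\big)\Big).
\]

\emph{Step 2: the real experiment.}
By Eq.~\eqref{eq:meas}, given $\theta$, the real measurements are independent with densities $p_i(\,\cdot+\theta_i)$. Using fresh randomness, draw fake labels $\hat J$ from the real $(\theta,Y)$ according to Eq.~\eqref{eq:fake}. Let $\mathsf P$ be the resulting law of $(\theta,Y,\hat J)$. Let $\cG'$ be generated by $\cG$, $Y$ and $\hat J$, and let
\[
R^+=\E\,\KL{\law(\theta\mid\cG')}{\N(m^+,f(v)\Id)} .
\]
We expand $\KL{\mathsf P}{\mathsf Q}$ by the chain rule in two orders. Conditioning first on $(Y,\hat J)$ shows that it is at least $R^+$. In the order $\theta,Y,\hat J$, the last term vanishes, because both laws use Eq.~\eqref{eq:fake}. Therefore
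\begin{equation}\label{eq:chain}
R^+\le\KL{\mathsf P}{\mathsf Q}=R+k\sum_{i\in I}\E\,\KL{p_i}{g_i}.
\end{equation}

\emph{Step 3: summing over neighborhoods.}
Let $X=\theta+Z$, with an independent $Z\sim\N(0,s\Id)$. Apply Lemma~\ref{lem:nbhd} to every $B_i$, sum over $i$, and divide by $\Delta$. Each agent lies in $\Delta$ neighborhoods, so Claim~\ref{cl:tools}(iii) gives
\[
\sum_i\E\,\KL{p_i}{g_i}\le\KL{\law(X)}{\N(m,(v+s)\Id)}+C\frac n\Delta K\log^2\Delta+\frac C\Delta\E|\theta-m|^2 .
\]
By Claim~\ref{cl:tools}(i), the first term is at most $vR/(v+s)$. By Claim~\ref{cl:tools}(ii), $\E|\theta-m|^2\le2nv+4vR$. Since $K\ge1$, Eq.~\eqref{eq:chain} becomes
\begin{equation}\label{eq:plus}
R^+\le\Big(1+\frac{kv}{v+s}\Big)R+\frac{Ck}\Delta\big(vR+nK\log^2\Delta\big).
\end{equation}

\emph{Step 4: move and drift.}
The move $u$ is $\cG'$-measurable. With $m'=m^++u$, the triple $(\cG',m',F(v))$ is a Gaussian approximation at round $t+1$. The drift is independent of $(\cG',\theta)$, so Claim~\ref{cl:tools}(i) gives $F(v)R'\le f(v)R^+$. Finally, by Eq.~\eqref{eq:f},
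\[
f(v)\Big(1+\frac{kv}{v+s}\Big)=v,\qquad kf(v)\le v+s\le C .
\]
Multiplying Eq.~\eqref{eq:plus} by $f(v)$ proves the lemma.
\end{proof}

\begin{proposition}\label{prop:floor}
For every centralized algorithm and every round $t$, there is a Gaussian approximation $(\cG,m,v)$ at round $t$ with $|v-\alpha_t|\le C/\Delta$ and error $R\le Cn\varepsilon_t$.
\end{proposition}
\begin{proof}
We start from an approximation with error $0$ at round $t_0=\max(0,t-T)$. If $t_0=0$, we take the $\sigma$-field of the seed, with $m=0$ and $v=\alpha_0$. If $t_0\geq1$, we reveal the whole execution up to and including the moves of round $t_0-1$. Only the last drift remains unknown, so we may take $m=\theta^{(t_0-1)}+u^{(t_0-1)}$ and $v=d$.

Apply Lemma~\ref{lem:step} at rounds $t_0,\dots,t-1$. Since $(1+C/\Delta)^T$ is bounded and all variances are at least $v_-$, the final error is at most $Cn\varepsilon_t$. In the first case the final variance is $\alpha_t$. In the second case it is the iterate $F^T(d)$, while $\alpha_t=F^T(\alpha_{t_0})$. By Claim~\ref{cl:basic}, these differ by at most $\gamma^Tv_+\le C/\Delta$.
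\end{proof}

\subsection{Optimality}\label{sec:opt}

Proposition~\ref{prop:floor} says that the configuration is close to one containing independent Gaussian errors of variance $\alpha_t$, which the master cannot predict. To apply it, we need to know that a small cost forces a small occupancy.

\begin{claim}\label{cl:occ}
We have $K_t\le C\big(\Delta(1+\cV_t)\big)^{1/3}$. In a well-mixed population, we also have $K_t\le C\big(n(1+\cC_t)\big)^{1/2}$ and $K_t\le2+\cD_t/\sigma_m$.
\end{claim}
\begin{proof}
An interval of length $L$ meets at most $2+L/\sigma_m$ cells, which gives the last bound. For the first, count the cells within distance $r$ of $\theta_i^{(t)}$, and add one cell for each agent of $B_i^{(t)}$ that is farther away. Markov's inequality gives $K_t\le2+2r/\sigma_m+2\Delta\cV_t/r^2$. Take $r=(\Delta(1+\cV_t))^{1/3}$. Centering at $\mean{\theta^{(t)}}$ instead gives $K_t\le2+2r/\sigma_m+n\cC_t/r$. Take $r=(n(1+\cC_t))^{1/2}$.
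\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $(\cG,m,v)$ be given by Proposition~\ref{prop:floor}. Let $R_\cG$ be the conditional relative entropy, so that $\E R_\cG\le Cn\varepsilon_t$. Fix a value of $\cG$. By Claim~\ref{cl:tools}(ii), there is a coupling in which
\[
\theta^{(t)}=m+\xi+e,\qquad\xi\sim\N(0,v\Id),\qquad\E|e|^2\le2vR_\cG .
\]

\emph{Disagreement.}
Define a seminorm by $\|w\|^2=\frac1{2n\Delta}\sum_i\sum_{j\in B_i^{(t)}}(w_j-w_i)^2$. Regularity gives $\|w\|^2\le2|w|^2/n$. Every agent has at least $\Delta-1$ neighbors other than itself, so $\E\|m+\xi\|^2\ge v(1-1/\Delta)$. By the triangle inequality,
\[
\E\big[\|\theta^{(t)}\|^2\mid\cG\big]^{1/2}\ge\sqrt{v(1-1/\Delta)}-\sqrt{4vR_\cG/n}.
\]
Hence $\E[\|\theta^{(t)}\|^2\mid\cG]\ge v(1-1/\Delta)-C\sqrt{R_\cG/n}$. Taking expectations, and using $\varepsilon_t\ge1/\Delta$, gives $\cV_t\ge\alpha_t-C\sqrt{\varepsilon_t}$. Under the hypothesis of Eq.~\eqref{eq:width}, Claim~\ref{cl:occ} gives $\varepsilon_t\le C(W/\Delta)^{2/3}\log^3\Delta$, which proves that equation.

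\emph{Deviation.}
Shifting a centered Gaussian cannot reduce its mean absolute value. So for each $i$,
\[
\E|(\Pi m+\Pi\xi)_i|\ge\sqrt{2v(1-1/n)/\pi}.
\]
Also, $\frac1n\sum_i\E|(\Pi e)_i|\le\sqrt{2vR_\cG/n}$. The bound on $\cC_t$ follows by taking expectations.

\emph{Diameter.}
Let $r=\sqrt{2v(\log n-6\log\log n)}$, and let $A\subseteq\R^n$ be the set of configurations of diameter at most $2r$. This set is convex and symmetric. If $\xi\in A$, then $\max_i\xi_i\le r$ or $\min_i\xi_i\ge-r$. The standard Gaussian tail estimate gives $\Pr(\xi_1>r)\ge c\,n^{-1}\log^{11/2}n$. Thus, by Claim~\ref{cl:tools}(v),
\[
\Pr(m+\xi\in A)\le\Pr(\xi\in A)\le2\exp\big(-c\log^{11/2}n\big).
\]
Claim~\ref{cl:tools}(iv) now gives $\Pr(\theta^{(t)}\in A\mid\cG)\le C(R_\cG+1)/\log^{11/2}n$. Since $n\varepsilon_t\geq1$,
\[
\cD_t\ge2r\big(1-\Pr(\theta^{(t)}\in A)\big)\ge2r-Cn\varepsilon_t/\log^5n .
\]
Finally, $2r\ge\sqrt{8\alpha_t\log n}-C\log\log n/\sqrt{\log n}$.
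\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $K_\tau$ occurs in at most $T$ of the terms $\varepsilon_t$, and only for $t>\tau$. Hence
\[
\avg\varepsilon_t\le C\,\frac{\log^3\Delta}\Delta\,\avg K_t .
\]
In each of the three statements, we may assume that the average cost is at most the main term of the claimed bound, since otherwise there is nothing to prove. Claim~\ref{cl:occ} and Jensen's inequality then bound $\avg K_t$ by $C\Delta^{1/3}$, by $C\sqrt n$, and by $C\sqrt{\log n}$, respectively. In the three cases we obtain
\[
\avg\sqrt{\varepsilon_t}\le C\,\frac{\log^{3/2}\Delta}{\Delta^{1/3}},\qquad
\avg\sqrt{\varepsilon_t}\le C\,\frac{\log^{3/2}n}{n^{1/4}},\qquad
\avg\frac{n\varepsilon_t}{\log^5n}\le\frac C{\log^{3/2}n}.
\]
It remains to average the bounds of Theorem~\ref{thm:round} over $t<H$.
\end{proof}

\subsection{When communication helps}\label{sec:help}

\begin{proof}[Proof of Theorem~\ref{thm:help}]
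In this proof constants may depend on $k$. We write $F_h$ and $\rho^{[h]}$ for the functions of Eq.~\eqref{eq:f} with $h$ samples.

(a) If Agent $i$ was sampled by some other agent, the master picks uniformly one measurement $Y_{j,l}$ with $j\ne i$ and $J_{j,l}=i$. It treats $-Y_{j,l}$ as an extra sample of Agent $j$ made by Agent $i$. Each agent now has $h\in\{k,k+1\}$ samples, and moves by $\rho^{[h]}(\alpha_t)$ times their mean.

Suppose that the law of $\theta^{(t)}$ is invariant under permutations of the agents, and that $\cV_t\le\alpha_t$. Since $\sum_ix_i^{(t)}=0$, we have $\E\,x_i^{(t)}x_j^{(t)}\le0$ for $i\ne j$. Condition on the labels and the master's picks, which are independent of $\theta^{(t)}$. If $i$ and its $h$ partners are distinct, then
\[
\E\big(\theta_i^{(t+1)}-\mean{\theta^{(t)}}\big)^2\le F_h(\alpha_t).
\]
Distinctness fails with probability $O(1/n)$, and in that case the left-hand side is at most $\alpha_t+s+d$. Moreover, $h=k+1$ with probability $1-(1-1/n)^{k(n-1)}\ge1/2$. Therefore
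\[
\cV_{t+1}\le\alpha_{t+1}-\tfrac12\big(F_k(\alpha_t)-F_{k+1}(\alpha_t)\big)+O(1/n)\le\alpha_{t+1}-2c_k
\]
for large $n$, where $c_k=\frac15\min_{[v_-,v_+]}(F_k-F_{k+1})>0$. The rule preserves permutation invariance, so (a) follows by induction.

(b) Let $L=\log n$. Run $\W$ in rounds $0,\dots,t-2$, but in round $t-2$ add $Li$ to the move of Agent $i$. Let $\theta^\circ$, $x^\circ$ and $Y^\circ$ be the positions, centered positions and measurements that round $t-1$ would have had without this addition. Then $\cV_{t-1}\le(n\log n)^2$, and the actual measurements are
\[
Y_{i,l}=L(J_{i,l}-i)+Y^\circ_{i,l}.
\]
The master rounds each measurement to the nearest multiple of $L$. It reads a label from the multiple, and an estimate of $Y^\circ_{i,l}$ from the remainder. (A label outside $I$ is replaced by $i$.) It then applies the rule of (a) to these data, and subtracts $Li$ from the move of Agent $i$.

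All data are decoded correctly outside the event $A=\{\max_{i,l}|Y^\circ_{i,l}|\ge L/2\}$. On $A$, some measurement noise or some $x_i^\circ$ has absolute value at least $L/6$. Let $\Sigma=\Sigma^{(t-1)}$ be as in Lemma~\ref{lem:var}. We use a Gaussian tail bound for the noises and for the agents with $\Sigma_{ii}\le2\alpha_{t-1}$. For the other agents we use the fourth moment, together with $\Sigma_{ii}\leq2(\Sigma_{ii}-\alpha_{t-1})$. This gives
\[
\Pr(A)\le Cne^{-cL^2}+CL^{-4}\sum_i\E(\Sigma_{ii}-\alpha_{t-1})^2\le CL^{-4}.
\]
Outside $A$, the new configuration is the one that the rule of (a) produces from $\theta^\circ$. So this event contributes at most $\alpha_t-2c_k$ to $\cV_t$. On $A$, the remainders still have absolute value at most $L/2$. Hence, before the drift, Agent $i$ is within $|x_i^\circ|+L/2$ of $\mean{\theta^\circ}$. Lemma~\ref{lem:var} gives $\E(x_i^\circ)^4\le C$. So $A$ contributes at most $C(\Pr(A)^{1/2}+L^2\Pr(A))=O(L^{-2})$, which is less than $c_k$ for large $n$.
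\end{proof}

\section{Discussion and Future Work}

We showed that the optimality of weighted averaging does not depend on agents sensing the average of the group. Asymptotically and on time average, it holds with a single anonymous sample per round. The explanation differs from that of \cite{kv}. There, the information that an agent ignores is put to use by the moves of the others. Here, the other agents hold information that would reduce the variance by a constant factor, but they cannot tell whom it concerns. Finding out requires scattering the group, which costs more than it saves.

Our upper bounds on the disagreement use only the means and variances of the perturbations. Thus $\W$ is also asymptotically minimax for the time-averaged disagreement over all centered laws with the given variances. Finding the optimal algorithm for a specific non-Gaussian law remains open.

We have not optimized the error terms. We expect that in a well-mixed population, communication reduces the long-run variance by at most $1/n$ times a power of $\log n$. Our bounds say little about networks of small degree, where a modest spread may already identify the neighbors. It would also be interesting to study headings on the circle, where large noise can destroy alignment altogether, and to find the largest noise that any algorithm can tolerate.

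\begin{thebibliography}{99}

\bibitem{anderson} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the AMS}, 6:170--176, 1955.

\bibitem{am} J.~Arabneydi and A.~Mahajan. Linear quadratic mean field teams: optimal and approximately optimal decentralized solutions. arXiv:1609.00056, 2016.

\bibitem{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{bc} A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37(4):1034--1054, 1991.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{gkss} L.~G\k{a}sieniec, {\L}.~Kuszner, P.~Spirakis, and G.~Stachowiak. Cooling noisy population protocols: vanishing-gain averaging and localisation under persistent errors. arXiv:2611.26266, 2026.

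\bibitem{gv} S.~Ghosal and A.~W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Annals of Statistics}, 29(5):1233--1263, 2001.

\bibitem{jo} A.~Jadbabaie and A.~Olshevsky. Scaling laws for consensus protocols subject to noise. arXiv:1508.00036, 2015.

\bibitem{kahn} J.~Kahn. An entropy approach to the hard-core model on bipartite graphs. \emph{Combinatorics, Probability and Computing}, 10(3):219--237, 2001.

\bibitem{kgf} A.~Korman, E.~Greenwald, and O.~Feinerman. Confidence sharing: an economic strategy for efficient information flows in animal groups. \emph{PLoS Computational Biology}, 10(10):e1003862, 2014.

\bibitem{kv} A.~Korman and R.~Vacus. Distributed alignment processes with samples of group average. \emph{IEEE Transactions on Control of Network Systems}, 2023. arXiv:2102.00710.

\bibitem{mmp} F.~Mallmann-Trenn, Y.~Maus, and D.~Pajak. Noidy conmunixatipn: on the convergence of the averaging population protocol. In \emph{ICALP}, 2019. arXiv:1904.10984.

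\bibitem{sy} S.~Sanjari and S.~Y\"uksel. Optimal solutions to infinite-player stochastic teams and mean-field teams. arXiv:1808.02962, 2018.

\bibitem{tal} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 6:587--600, 1996.

\bibitem{vicsek} T.~Vicsek and A.~Zafeiris. Collective motion. \emph{Physics Reports}, 517:71--140, 2012.

\bibitem{wit} H.~S. Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM Journal on Control}, 6(1):131--147, 1968.

\bibitem{xbk} L.~Xiao, S.~Boyd, and S.-J. Kim. Distributed average consensus with least-mean-square deviation. \emph{Journal of Parallel and Distributed Computing}, 67(1):33--46, 2007.

\bibitem{yau} H.-T. Yau. Relative entropy and hydrodynamics of Ginzburg--Landau models. \emph{Letters in Mathematical Physics}, 22:63--80, 1991.

\bibitem{zhang} C.-H. Zhang. Generalized maximum likelihood estimation of normal mixture densities. \emph{Statistica Sinica}, 19:1297--1318, 2009.

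\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}

Fix a round $t$ and write $\Sigma=\Sigma^{(t)}$. Let $a_0=1-\rho_t$, $a_1=\dots=a_k=\rho_t/k$, $J_{i,0}=i$, and $\beta=\rho_t^2s/k+d$. Then $\sum_la_l=1$, $\sum_la_l^2=\kappa_t$, and $\alpha_{t+1}=\kappa_t\alpha_t+\beta$.

We have $x^{(t+1)}=\Pi y$, where $y_i$ is $\sum_{l=0}^ka_lx^{(t)}_{J_{i,l}}$ plus an independent $\N(0,\beta)$ variable. Conditional Gaussianity follows by induction, and $\Sigma^{(t+1)}=\Pi\Gamma\Pi$, where
\[
\Gamma_{ij}=\sum_{l,l'=0}^ka_la_{l'}\,\Sigma_{J_{i,l},J_{j,l'}}+\beta\,\mathbf 1\{i=j\}.
\]
For a random $n\times n$ matrix $A$, define $\|A\|_{\rm diag}^2=\frac1n\sum_i\E A_{ii}^2$ and $\|A\|_{\rm all}^2=\frac1{n^2}\sum_{i,j}\E A_{ij}^2$. Let
\[
\delta_t=\|\Sigma-\alpha_t\Id\|_{\rm diag},\qquad\omega_t=\|\Sigma\|_{\rm all},\qquad
\delta=\|\Gamma-\alpha_{t+1}\Id\|_{\rm diag},\qquad\omega=\|\Gamma\|_{\rm all}.
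\]

\emph{Diagonal entries.}
If $i$ is uniform in $I$, then $J_{i,0},\dots,J_{i,k}$ are independent, uniform, and independent of $\Sigma$. Separating the terms with $l=l'$ from the others, the triangle inequality gives
\begin{equation}\label{eq:A1}
\delta\le\gamma\delta_t+\omega_t .
\end{equation}

\emph{Off-diagonal entries.}
Let $U_0,\dots,U_k,U_0',\dots,U_k'$ be independent uniform agents, independent of $\Sigma$. Then
\[
\frac1{n^2}\sum_{i\ne j}\E\,\Gamma_{ij}^2\le\E\Big(\sum_{l,l'}a_la_{l'}\Sigma_{U_l,U'_{l'}}\Big)^2=\kappa_t^2\omega_t^2 .
\]
The inequality holds because the left side is the same expectation restricted to $U_0\ne U_0'$. The equality holds because the rows and columns of $\Sigma$ sum to zero, so that distinct terms are orthogonal. Adding the diagonal entries gives
\begin{equation}\label{eq:A2}
\omega\le\gamma\omega_t+(v_++\delta)/\sqrt n .
\end{equation}

\emph{Centering.}
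Multiplication by $\Pi$ does not increase the Frobenius norm. Also, $\Gamma_{ii}-(\Pi\Gamma\Pi)_{ii}$ is twice the mean of row $i$ of $\Gamma$, minus the mean of all its entries. Hence
\begin{equation}\label{eq:A3}
\omega_{t+1}\le\omega,\qquad\delta_{t+1}\le\delta+3\omega .
\end{equation}

Let $b=2v_+/(1-\gamma)$. We claim that for every $t$,
\[
\omega_t\le\frac b{\sqrt n},\qquad\delta_t\le\frac{4b}{(1-\gamma)\sqrt n}.
\]
This holds at $t=0$, since $\Sigma^{(0)}=\alpha_0\Pi$. Suppose that it holds at round $t$. For large $n$, Eq.~\eqref{eq:A1} gives $\delta\le v_+$. Eq.~\eqref{eq:A2} then gives $\omega\le b/\sqrt n$, and Eqs.~\eqref{eq:A1} and~\eqref{eq:A3} give $\delta_{t+1}\le\gamma\delta_t+4b/\sqrt n$. This completes the induction. In particular $n\delta_t^2\le C$, which proves the lemma. \qed

\section{Useful inequalities}\label{app:tools}

\begin{claim}\label{cl:tools}
Let $\mathsf P$ be a probability measure on $\R^n$, let $\mathsf Q=\N(m,v\Id)$, and let $R=\KL{\mathsf P}{\mathsf Q}$.
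\begin{enumerate}
\item[(i)] For every $w>0$, $\KL{\mathsf P*\N(0,w\Id)}{\N(m,(v+w)\Id)}\le\frac v{v+w}R$.
\item[(ii)] There is a coupling of $X\sim\mathsf P$ and $X'\sim\mathsf Q$ with $\E|X-X'|^2\le2vR$.
\item[(iii)] If every coordinate belongs to $\Delta$ of the sets $B_1,\dots,B_n$, then the marginals on these sets satisfy $\sum_i\KL{\mathsf P_{B_i}}{\mathsf Q_{B_i}}\le\Delta R$.
\item[(iv)] For every positive $\mathsf Q$-integrable function $S$, $\E_{\mathsf P}\log S\le R+\log\E_{\mathsf Q}S$. For every event $A$, $\mathsf P(A)\log(1/\mathsf Q(A))\le R+\log2$.
\item[(v)] If $A$ is convex and symmetric about the origin, then $\mathsf Q(A)\le\N(0,v\Id)(A)$.
\end{enumerate}
\end{claim}
\begin{proof}
Item (i) is the decay of relative entropy along the Ornstein--Uhlenbeck semigroup, which follows from the Gaussian logarithmic Sobolev inequality \cite[Chapter 5]{bgl}. It is applied at the time $\tau$ with $e^{-2\tau}=v/(v+w)$. Item (ii) is Talagrand's inequality \cite{tal}, and item (v) is Anderson's inequality \cite{anderson}. The first part of (iv) is the variational formula for entropy \cite[Chapter 4]{blm}. The second part follows by taking $S=1+\mathbf 1_A/\mathsf Q(A)$.

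Item (iii) is a form of Shearer's inequality. For $X\sim\mathsf P$, let $R_j=\E\,\KL{\law(X_j\mid X_1,\dots,X_{j-1})}{\mathsf Q_j}$. Since $\mathsf Q$ is a product measure, the chain rule gives $R=\sum_jR_j$. By convexity, conditioning on fewer coordinates cannot increase $R_j$. The chain rule within $B_i$ therefore gives $\KL{\mathsf P_{B_i}}{\mathsf Q_{B_i}}\le\sum_{j\in B_i}R_j$. Summing over $i$ proves (iii).
\end{proof}

\end{document}
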